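# Linear Programming Approximations for MDPs without a Partitioning Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned approximate linear programming solves factored Markov decision processes (MDPs) of large treewidth, but its error bound contains an additive penalty that persists even when the basis functions are perfect. We eliminate this penalty. If local functions have bounded size and each state variable occurs in boundedly many of them, our method has max-norm error $O(\varepsilon/(1-\gamma)^2)$, where $\varepsilon$ is the error of the best linear approximation. The treewidth is unrestricted, and each action may change the entire model. The running time is quasi-polynomial in general, and polynomial if some action is nearly optimal in a constant fraction of states. Under standard complexity assumptions, the exponent of $1/(1-\gamma)$ is optimal and the bound on occurrences cannot be dropped.

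## 1 Introduction

Approximate linear programming (ALP) [16] fits a weighted sum of basis functions to the optimal value function of an MDP. Let $\varepsilon$ be the smallest max-norm error of such a sum, and let $H=1/(1-\gamma)$ be the effective horizon. The weighted $\mathcal L_1$ error of ALP is at most $2H\varepsilon$ [2]. In factored MDPs, however, exact ALP solvers take time exponential in the treewidth of the constraints [6, 15].

Kveton and Hauskrecht [11] avoided this cost by splitting the constraints into $K$ small spaces. For their partitioned ALP (PALP), they proved the bound $2H\varepsilon+HK\delta$. The penalty $\delta$ is not controlled by $\varepsilon$, and they asked how the bound can be made tight.

We determine what can be guaranteed in terms of $\varepsilon$ alone. For cost networks of bounded degree, we obtain the error bound
$$O(H^2\varepsilon),$$
with no penalty and in the max-norm. The constant does not depend on the treewidth, the numbers of variables and actions, or the size of the rewards. The bound improves to $O(H\varepsilon)$ if all local transition probabilities are bounded away from zero. With $n$ variables and $m$ actions, the running time is $(nH)^{O(1+\log m)}$ times a polynomial. It is polynomial on the ring and grid benchmarks of [11].

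The result requires a new formulation. We show that no efficient inner approximation, and hence no efficient choice of the partition in PALP, has such a guarantee unless NP = RP. Under the same assumption, $H^2$ cannot be lowered to $H^{2-\alpha}$. Thus one extra factor of the horizon is the price of unrestricted treewidth.

Sections 2 and 3 set up the model, and Section 4 reviews earlier guarantees. Section 5 presents the new formulation and its analysis. Section 6 proves the lower bounds.

## 2 Factored MDPs

A *factored MDP* [1] has state variables $X_1,\dots,X_n$, a set $\mathcal A$ of $m$ actions, and a discount factor $\gamma\in[0,1)$. Each variable takes at most $q\ge2$ values, one of which is labeled 0. All local functions are given as rational tables.

**Transition model:** Given the state $\mathbf x$ and action $a$, the next-state variables are independent, with distributions $P(X_v'\mid\mathsf{Par}(X_v'),a)$. The parent sets may depend on $a$. We denote the smallest entry of these tables by $\beta\ge0$, and write $P_ah(\mathbf x)=\mathbb E_{P(\mathbf x'\mid\mathbf x,a)}[h(\mathbf x')]$. Sampling from a table counts as one step.

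**Reward model:** The reward is a sum of local functions, $R(\mathbf x,a)=\sum_jR_j(\mathbf x_j,a)$. We set $R_{\max}=\max_a\sum_j\|R_j(\cdot,a)\|_\infty$.

**Optimal value function and policy:** The expected discounted reward of a policy $\pi$ is $V^\pi$, and the optimal value function is $V^*$. The *gap* of an action is
$$\mathrm{gap}_a=V^*-\gamma P_aV^*-R(\cdot,a).$$
The Bellman equation states that $\min_a\mathrm{gap}_a(\mathbf x)=0$ for all $\mathbf x$.

## 3 Solving factored MDPs

We approximate $V^*$ by $V^{\mathbf w}=\sum_iw_if_i$, where the basis functions $f_i$ are local and $f_0\equiv1$. Let $\mathbf w^*$ attain
$$\varepsilon=\min_{\mathbf w}\|V^*-V^{\mathbf w}\|_\infty .$$
The *slack* of $\mathbf w$ under action $a$ is
$$g_a^{\mathbf w}(\mathbf x)=\sum_iw_iF_i(\mathbf x,a)-R(\mathbf x,a),\qquad F_i(\cdot,a)=f_i-\gamma P_af_i .$$
The *greedy policy* $\pi_{\mathbf w}$ picks an action of least slack.

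Write $\mathrm{sp}(h)=\max h-\min h$. We use four standard facts (cf. [13, 19]):
$$\|g_a^{\mathbf w}-\mathrm{gap}_a\|_\infty\le2\|V^{\mathbf w}-V^*\|_\infty,\tag{1}$$
$$\mathrm{gap}_{\pi_{\mathbf w}(\mathbf x)}(\mathbf x)\le\mathrm{sp}(V^{\mathbf w}-V^*),\tag{2}$$
$$V^\pi(\mathbf x)=V^{\mathbf w}(\mathbf x)-\mathbb E_\pi\Big[\sum_{\tau\ge0}\gamma^\tau g^{\mathbf w}_{a_\tau}(\mathbf x_\tau)\ \Big|\ \mathbf x_0=\mathbf x\Big],\tag{3}$$
$$V^*-V^{\pi_{\mathbf w}}\le H\,\mathrm{sp}(V^{\mathbf w}-V^*).\tag{4}$$
To verify them, let $e=V^{\mathbf w}-V^*$. The identity $g_a^{\mathbf w}-\mathrm{gap}_a=e-\gamma P_ae$ gives (1). It also gives $\mathrm{gap}_a\le\gamma(P_ae-P_{a^*}e)$ at any state where $a$ is greedy and $a^*$ is optimal, which proves (2). Equation 3 is a telescoping sum. The same sum for $V^*$, together with (2), yields (4).

**Degree of the cost network:** Fix an action $a$. The *scope* of $F_i(\cdot,a)$ consists of the variables of $f_i$ and their parents. The scope of $R_j(\cdot,a)$ consists of its state variables. Let $d,\Delta\ge1$ be integers such that, for every fixed $a$, each scope has at most $d$ variables and each variable lies in at most $\Delta$ scopes. We put
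$$B=\Delta(4q)^d .$$
This parameter is constant on grids and bounded-degree expanders. It imposes no relation between the models of different actions.

**Frequency of a good action:** We call $p\in(0,1]$ *admissible* if some action has gap at most $2\varepsilon$ in at least a fraction $p$ of all states. Since every state has an optimal action, $p=1/m$ is always admissible.

A constant $p$ is admissible if each action changes at most $r=O(1)$ terms $F_i,R_j$ of a default model with scopes of size at most $d$. This holds for network administration on rings and grids. Following the decision lists of Koller and Parr [10], write $g_a^{\mathbf w^*}$ as the default slack plus a function $b_a$ of at most $2rd$ variables. Let $(\mathbf x,a)$ minimize $b_a(\mathbf x)$. Then $a$ is greedy in every state that agrees with $\mathbf x$ on those variables. By (2), $p=q^{-2rd}$ is admissible.

## 4 Approximate linear programming

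Given a distribution $\psi$ on states, ALP minimizes $\mathbb E_\psi[V^{\mathbf w}]$ subject to $g_a^{\mathbf w}(\mathbf x)\ge0$ for all $\mathbf x$ and $a$. Every feasible point satisfies $V^{\mathbf w}\ge V^*$.

### 4.1 Solving ALP formulations

Variable elimination [6] and cutting planes [15] require small treewidth, as does the later algorithm of Deng *et al.* [4]. PALP [11] distributes the terms of $g_a^{\mathbf w}$ among $K$ sums and requires each sum to be non-negative. Its solutions are therefore feasible in ALP.

Other methods avoid treewidth at a different cost. The guarantee for constraint sampling [3] assumes a distribution derived from an optimal policy. Relaxed ALPs [12, 17] achieve error $O(H\varepsilon)$ given core states whose feature vectors contain all others in their convex hull. For the basis $1,x_1,\dots,x_n$ on binary variables, this requires all $2^n$ states. The bound for factored value iteration [20] involves the error of a non-expansive projection, which need not vanish when $\varepsilon=0$. Lookahead methods [9, 23] take time exponential in a depth that grows with $H$.

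For general features, Weisz *et al.* [22] bound the number of simulator queries for a fixed number of actions. Kane *et al.* [8] showed that the computational problem is hard even if $\varepsilon=0$.

### 4.2 Theoretical analysis

Let $\|h\|_{1,\psi}=\mathbb E_\psi|h|$. Our points of comparison are the following two results.

**Theorem 1** (de Farias and Van Roy [2]). *An ALP solution $\widetilde{\mathbf w}$ satisfies $\|V^*-V^{\widetilde{\mathbf w}}\|_{1,\psi}\le2H\varepsilon$.*

**Theorem 2** (Kveton and Hauskrecht [11]). *A solution $\widetilde{\mathbf w}$ of a PALP with $K$ constraint spaces satisfies $V^{\widetilde{\mathbf w}}\ge V^*$ and*
$$\|V^*-V^{\widetilde{\mathbf w}}\|_{1,\psi}\le2H\varepsilon+HK\delta,$$
*where $\delta$ is the largest violation of a partitioned constraint by the vector $\widehat{\mathbf w}$ obtained by adding $(1+\gamma)H\varepsilon$ to $w_0^*$.*

As noted in [11], $\delta$ may reach $\|\widehat{\mathbf w}\|_1+R_{\max}$.

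## 5 Targeted ALP

PALP tries to certify that the slacks of all actions are non-negative. We instead guess the slack of a single action, fit the weights to that guess, and compare the guesses by simulation. The main point is that few guesses are needed.

### 5.1 An illustrative example

Suppose that $\varepsilon=0$, the variables are binary, and every scope is a single variable. Let $a$ be optimal in at least a fraction $1/m$ of the states. Its gap is additive and has minimum zero. After relabeling values,
$$\mathrm{gap}_a(\mathbf x)=\sum_vc_vx_v,\qquad c_v\ge0 .$$
If $k$ coefficients are positive, the gap vanishes in a fraction $2^{-k}$ of the states. Hence $k\le\log_2m$. These few coefficients determine the whole value function, because
$$V^*=(I-\gamma P_a)^{-1}\big(R(\cdot,a)+\mathrm{gap}_a\big).$$
We extend this argument to overlapping scopes and to $\varepsilon>0$.

### 5.2 Targeted ALP formulation

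A *monomial* $u=(S,\mathbf z)$ is the indicator of $\mathbf x_S=\mathbf z$, where $S$ is a set of variables and all entries of $\mathbf z$ are non-zero. Every function $g$ has a unique expansion in monomials, with coefficients
$$c_u(g)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,g(\mathbf z_{S'},\mathbf 0).\tag{5}$$
We write $\|g\|_{\mathrm c}=\sum_u|c_u(g)|$. Clearly $\|g\|_\infty\le\|g\|_{\mathrm c}$.

Let $\mathcal U_a$ consist of the constant monomial and all monomials contained in a scope of action $a$. Each variable occurs in at most $\Delta q^d\le B$ of them, so $|\mathcal U_a|\le M:=1+nB$. A function in their span is called *$a$-local*. Both $V^{\mathbf w}$ and $g_a^{\mathbf w}$ are $a$-local.

Given an action $a$ and a *target* $\mathbf s\in\mathbb R^{\mathcal U_a}$, the *targeted ALP* is:
$$\begin{aligned}\text{minimize}_{\mathbf w,\mathbf h}\quad&\sum_{u\in\mathcal U_a}h_u\\ \text{subject to:}\quad&-h_u\le c_u(g_a^{\mathbf w})-s_u\le h_u\qquad\forall\,u\in\mathcal U_a .\end{aligned}\tag{6}$$
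Like PALP, this LP splits the slack into local pieces with one auxiliary variable each. It has at most $2M$ constraints for any treewidth.

### 5.3 Targets

Fix an admissible $p$, and set
$$L=1+\ln(1/p),\qquad k=\lceil5B^4L\rceil,\qquad\kappa=3B^3 .$$
The targets depend on a current solution $\overline{\mathbf w}$ and a radius $\Lambda>0$. Define
$$\xi=\frac{\Lambda}{14\kappa},\qquad\sigma=\frac{\xi}{8MH^2}.$$
A target for action $a$ is *eligible* if it has at most $k$ non-zero entries, and each such entry $s_u$ is a multiple of $\sigma$ within $5\kappa\Lambda$ of $c_u(g_a^{\overline{\mathbf w}})$. Since $\Lambda/\sigma=112\kappa MH^2$, each action has $(nBH)^{O(k)}$ eligible targets.

### 5.4 Solving targeted ALP formulations

Figure 1 shows the method. It uses *witness states*, which are constructed in Lemma 1. The witness of a function is a state where its absolute value is within a factor $\kappa$ of the maximum.

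> **Inputs:** a factored MDP, basis functions, an admissible $p$, a precision $\eta>0$, and a failure probability $\zeta$
>
> **Algorithm:** Let $T\ge1$ be the least integer with $2^T\eta\ge HR_{\max}$. Set $\overline{\mathbf w}=\mathbf 0$. For $t=0,\dots,T-1$, with $\Lambda=\Lambda_t:=2^{T-t}\eta$:
>
> 1. Solve (6) for every action and eligible target. Let $\mathcal W$ contain $\overline{\mathbf w}$ and each computed solution with $\|V^{\mathbf w}-V^{\overline{\mathbf w}}\|_{\mathrm c}\le2\kappa\Lambda$.
> 2. Let $\mathcal Z$ be the set of witnesses of $V^{\mathbf w}-V^{\mathbf w'}$ for all $\mathbf w,\mathbf w'\in\mathcal W$.
> 3. Estimate $V^{\pi_{\mathbf w}}(\mathbf x)$ for all $\mathbf w\in\mathcal W$ and $\mathbf x\in\mathcal Z$. Let $\widehat V(\mathbf x)$ be the largest estimate at $\mathbf x$.
> 4. Replace $\overline{\mathbf w}$ by a vector $\mathbf w\in\mathcal W$ that minimizes $\max_{\mathbf x\in\mathcal Z}|V^{\mathbf w}(\mathbf x)-\widehat V(\mathbf x)|$.
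>
> **Outputs:** the weights $\overline{\mathbf w}$ and the last list $\mathcal W$

Figure 1: Solving a factored MDP by targeted ALPs.

Step 3 applies Equation 3 with the weights $\overline{\mathbf w}$ and the policy $\pi_{\mathbf w}$. The sum is truncated after $\tau_0$ terms and averaged over $N$ independent trajectories, where
$$\tau_0=\lceil H\ln(140\kappa^2H)\rceil,\qquad N=\big\lceil(200\kappa^2H)^2\ln(2T|\mathcal W||\mathcal Z|/\zeta)\big\rceil .$$
This is reward shaping [13], and halving the radius around a current solution is a standard variance reduction device [18]. Steps 2 and 4 adapt the minimum distance estimate of Yatracos [24].

### 5.5 Theoretical analysis

We begin with the structure of an $a$-local function $g$. Changing many distant variables at once is a familiar technique for constraint satisfaction with bounded occurrence, and Lemma 1 is a variant of a result of Håstad [7].

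Let $\mathbf x^{v\to z}$ be the state $\mathbf x$ with variable $v$ set to $z$. Define
$$\ell_v(\mathbf x)=g(\mathbf x)-\min_zg(\mathbf x^{v\to z}),\qquad\iota_v=\max_{\mathbf x}\ell_v(\mathbf x).$$
Thus $\iota_v$ is the largest change in $g$ caused by changing $v$, and $\mathrm{sp}(g)\le\sum_v\iota_v$. Pairing the terms of (5) shows that $|c_u(g)|\le2^{d-1}\iota_v$ whenever $u$ contains $v$. Therefore
$$\sum_{u\ni v}|c_u(g)|\le B\iota_v .\tag{7}$$

The *neighborhood* of $v$ consists of $v$ and all variables that share a scope with it. It has at most $\Delta d\le B$ elements, and $\ell_v$ depends on no other variables. Each neighborhood meets at most $B^2$ neighborhoods, including itself. Greedy coloring thus splits the variables into at most $B^2$ *classes*, within which the neighborhoods are disjoint.

For a class $I$ and a state $\mathbf x$, reset each $v\in I$ to its minimizing value, and call the result $\mathbf y$. These changes do not interact, so
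$$\sum_{v\in I}\ell_v(\mathbf x)=g(\mathbf x)-g(\mathbf y)\le g(\mathbf x)-\min g .\tag{8}$$

**Lemma 1.** *For every $a$-local $g$, a witness state $\mathbf x_g$ with $\|g\|_{\mathrm c}\le\kappa|g(\mathbf x_g)|$ can be found in time $2^{O(B)}$ times a polynomial.*

**Proof:** Compute each $\iota_v$ by enumerating the at most $q^{\Delta d}\le2^B$ assignments to its neighborhood. Choose the class $I$ with the largest $\sum_{v\in I}\iota_v$. By disjointness, a single state $\mathbf x$ maximizes $\ell_v$ for all $v\in I$. With $\mathbf y$ as in (8), Equation 7 gives
$$\|g\|_{\mathrm c}\le|g(\mathbf 0)|+B\sum_v\iota_v\le|g(\mathbf 0)|+B^3\big(g(\mathbf x)-g(\mathbf y)\big).$$
Take whichever of $\mathbf 0,\mathbf x,\mathbf y$ has the largest value of $|g|$. ∎

**Lemma 2.** *Let $g$ be $a$-local. Let $\nu$ be a product distribution in which every value of every variable has probability at least $b>0$. Then $\mathbb E_\nu[\ell_v]\ge(b/4)^d\,\iota_v/\Delta$.*

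**Proof:** Choose $z,z'$ such that $f(\mathbf x)=g(\mathbf x^{v\to z})-g(\mathbf x^{v\to z'})$ has $\|f\|_\infty=\iota_v$. The function $f$ is a sum of at most $\Delta$ functions of at most $d-1$ variables each. Its orthogonal decomposition under $\nu$ [14, Chapter 8] is
$$f=\sum_Sf_S,\qquad f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_\nu[f\mid\mathbf x_{S'}].$$
Here $f_S=0$ unless $S$ lies within the variables of one summand, which leaves at most $\Delta2^{d-1}$ components. Each conditional expectation in them is at most $b^{-(d-1)}\mathbb E_\nu|f|$ in absolute value. Hence $\iota_v\le\Delta(4/b)^{d-1}\mathbb E_\nu|f|$.

For any values of the other variables, one of the choices $x_v=z$ and $x_v=z'$ gives $\ell_v\ge|f|$. So $\mathbb E_\nu[\ell_v]\ge b\,\mathbb E_\nu|f|$, and the claim follows. ∎

The next lemma generalizes Section 5.1. It is in the spirit of junta theorems such as [5], but its hypothesis concerns only a small fraction of the states. The number of retained monomials depends on that fraction, while the error does not.

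**Lemma 3.** *Let $g$ be $a$-local, and let $g\le\min g+\theta$ in at least a fraction $p$ of the states. Then some set $U\subseteq\mathcal U_a$ of at most $k$ monomials satisfies $\sum_{u\notin U}|c_u(g)|\le4B^4\theta$.*

**Proof:** There are finitely many sets $U$, so the case $\theta=0$ follows by a limit. Assume $\theta>0$, put $\lambda=L/\theta$, and draw $\mathbf x$ uniformly. If $\iota_v>0$, concavity gives
$$1-e^{-\lambda\ell_v}\ge\frac{\ell_v}{\iota_v}\big(1-e^{-\lambda\iota_v}\big)\ge\frac{\ell_v}{2\iota_v}\min\{\lambda\iota_v,1\}.$$
Lemma 2 with $b=1/q$ shows that $\mathbb E[\ell_v]\ge\iota_v/B$. Thus, for every $v$,
$$\mathbb E[e^{-\lambda\ell_v}]\le\exp\big(-\min\{\lambda\iota_v,1\}/(2B)\big).$$
Within a class $I$, the variables $\ell_v$ are independent. By (8), their sum is at most $\theta$ with probability at least $p$. Therefore
$$pe^{-\lambda\theta}\le\prod_{v\in I}\mathbb E[e^{-\lambda\ell_v}]\le\exp\Big(-\frac1{2B}\sum_{v\in I}\min\{\lambda\iota_v,1\}\Big).$$
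Taking logarithms and summing over the classes gives
$$\sum_v\min\{\lambda\iota_v,1\}\le4B^3L .$$
Let $J=\{v:\lambda\iota_v\ge1\}$. Then $|J|\le4B^3L$ and $\sum_{v\notin J}\iota_v\le4B^3\theta$. Let $U$ consist of the monomials in $\mathcal U_a$ whose variables all lie in $J$. It has at most $1+B|J|\le k$ elements. Every other monomial contains a variable outside $J$, so (7) completes the proof. ∎

We next show that the slack of one action determines the value function. Define
$$G=\min\{H,\ \Delta B^2(4/\beta)^d\},$$
with $G=H$ if $\beta=0$. Note that $1\le G\le H$.

**Lemma 4.** *If $\|g_a^{\mathbf w}-g_a^{\mathbf w'}\|_\infty\le\rho$ for some action $a$, then $h=V^{\mathbf w}-V^{\mathbf w'}$ satisfies $\|h\|_\infty\le H\rho$ and $\mathrm{sp}(h)\le2G\rho$.*

**Proof:** We have $\|h-\gamma P_ah\|_\infty\le\rho$. Hence
$$\|h\|_\infty\le\rho+\gamma\|h\|_\infty,\qquad\mathrm{sp}(h)\le2\rho+\gamma\,\mathrm{sp}(P_ah).$$
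Since $\mathrm{sp}(P_ah)\le\mathrm{sp}(h)$, we get $\|h\|_\infty\le H\rho$ and $\mathrm{sp}(h)\le2H\rho$.

Now let $\beta>0$ and $G'=\Delta B^2(4/\beta)^d$. Apply (8) to $h$ and the class with the largest $\sum_{v\in I}\iota_v$. Take expectations under the product distribution $P(\cdot\mid\mathbf x,a)$. By Lemma 2,
$$P_ah(\mathbf x)-\min h\ge\frac1{G'}\sum_v\iota_v\ge\frac{\mathrm{sp}(h)}{G'} .$$
Since also $P_ah\le\max h$, we obtain $\mathrm{sp}(P_ah)\le(1-1/G')\,\mathrm{sp}(h)$. Thus $\mathrm{sp}(h)\le2G'\rho$. ∎

We can now analyze Figure 1. Call a round *regular* if, at its start,
$$\|V^*-V^{\overline{\mathbf w}}\|_\infty\le\Lambda\qquad\text{and}\qquad\Lambda\ge\Lambda^*:=8400B^7GH\varepsilon .$$
The second condition is equivalent to $\xi\ge200B^4GH\varepsilon$.

**Proposition 1.** *In a regular round, $\mathcal W$ contains a vector $\mathbf w^\circ$ with $\|V^*-V^{\mathbf w^\circ}\|_\infty\le\xi$ and $V^{\pi_{\mathbf w^\circ}}\ge V^*-\xi$.*

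**Proof:** Let $a$ be an action that makes $p$ admissible, and let $g=g_a^{\mathbf w^*}$. By (1), $g\ge-2\varepsilon$ everywhere, and $g\le4\varepsilon$ in at least a fraction $p$ of the states. Lemma 3 with $\theta=6\varepsilon$ yields a set $U$. For $u\in U$, let $s_u$ be a multiple of $\sigma$ nearest to $c_u(g)$. Set the other entries to zero.

This target is eligible. Indeed, Lemma 1 and (1) give, for $u\in U$,
$$|s_u-c_u(g_a^{\overline{\mathbf w}})|\le\sigma+\kappa\|g-g_a^{\overline{\mathbf w}}\|_\infty\le\sigma+2\kappa(\varepsilon+\Lambda)\le5\kappa\Lambda .$$

The vector $\mathbf w^*$ achieves an objective value of at most $24B^4\varepsilon+M\sigma$ in (6). So does the computed solution $\mathbf w^\circ$. By the triangle inequality,
$$\|g_a^{\mathbf w^\circ}-g\|_\infty\le\|g_a^{\mathbf w^\circ}-g\|_{\mathrm c}\le\rho:=48B^4\varepsilon+\frac{\xi}{4H^2}.$$
Lemma 4 gives $\|V^*-V^{\mathbf w^\circ}\|_\infty\le H\rho+\varepsilon$. Together with (4), it also gives $V^*-V^{\pi_{\mathbf w^\circ}}\le H(2G\rho+2\varepsilon)$. Both right-hand sides are at most
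$$98B^4GH\varepsilon+\xi/2\le\xi .$$
Finally, Lemma 1 shows that $\|V^{\mathbf w^\circ}-V^{\overline{\mathbf w}}\|_{\mathrm c}\le\kappa(\xi+\Lambda)\le2\kappa\Lambda$. Hence Step 1 retains $\mathbf w^\circ$. ∎

**Proposition 2.** *Conditioned on the past, a regular round selects a vector $\mathbf w^+$ with $\|V^*-V^{\mathbf w^+}\|_\infty\le\Lambda/2$ with probability at least $1-\zeta/T$.*

**Proof:** First, we bound the simulation error. Every $\mathbf w\in\mathcal W$ has $\|V^{\mathbf w}-V^*\|_\infty\le(2\kappa+1)\Lambda$. By (1) and (2), for all $\mathbf x$,
$$\big|g^{\overline{\mathbf w}}_{\pi_{\mathbf w}(\mathbf x)}(\mathbf x)\big|\le2(2\kappa+1)\Lambda+2\Lambda\le5\kappa\Lambda=70\kappa^2\xi .$$
Truncation therefore changes the sum in (3) by at most $70\kappa^2H\xi\,e^{-\tau_0/H}\le\xi/2$. Each truncated sum has absolute value at most $70\kappa^2H\xi$. By Hoeffding's inequality, its average deviates from the mean by more than $\xi/2$ with probability at most $2\exp(-N/(200\kappa^2H)^2)$. By a union bound, all estimates in Step 3 are accurate to within $\xi$ with probability at least $1-\zeta/T$. Assume this event.

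Second, we bound the selection error. No policy exceeds $V^*$, and $\pi_{\mathbf w^\circ}$ loses at most $\xi$. So $|\widehat V-V^*|\le2\xi$ on $\mathcal Z$. The score of $\mathbf w^\circ$ in Step 4 is thus at most $3\xi$, and so is that of $\mathbf w^+$. It follows that $|V^{\mathbf w^+}-V^{\mathbf w^\circ}|\le6\xi$ on $\mathcal Z$. This set contains the witness of $V^{\mathbf w^+}-V^{\mathbf w^\circ}$, and therefore
$$\|V^*-V^{\mathbf w^+}\|_\infty\le\xi+6\kappa\xi\le\Lambda/2 .\qquad∎$$

The following theorem is our main result. The method is not given $\varepsilon$.

**Theorem 3.** *Let $C=126000B^{10}$. For every factored MDP, the output $\overline{\mathbf w}$ of Figure 1 satisfies, with probability at least $1-\zeta$,*
$$\|V^*-V^{\overline{\mathbf w}}\|_\infty\le\max\{\eta,\ CGH\varepsilon\}\le\max\Big\{\eta,\ \frac{C}{(1-\gamma)^2}\min_{\mathbf w}\|V^*-V^{\mathbf w}\|_\infty\Big\}.$$
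*The running time is $(nBH)^{O(B^4(1+\ln(1/p)))}$ times a polynomial in the input size, $\log(1/\eta)$, and $\log(1/\zeta)$. One may always take $p=1/m$.*

**Proof:** The initial error is at most $HR_{\max}\le\Lambda_0$. With probability at least $1-\zeta$, the conclusion of Proposition 2 holds in every regular round. Assume this event.

If $\Lambda_t\ge\Lambda^*$ for all $t<T$, then every round is regular by induction, and the final error is at most $\eta$.

Otherwise, let $t$ be the first index with $\Lambda_t<\Lambda^*$. The error at the start of round $t$ is at most $\Lambda_t$. By the condition in Step 1, each round $t'\ge t$ moves the value function by at most $2\kappa\Lambda_{t'}$. The final error is therefore at most
$$(1+4\kappa)\Lambda_t\le5\kappa\Lambda^*=CGH\varepsilon .$$

Each round solves $m(nBH)^{O(k)}$ LPs. The data of an LP are the input and a target. Target entries are multiples of $\sigma$, and their magnitudes are bounded because $\|V^{\overline{\mathbf w}}\|_{\mathrm c}\le4\kappa\Lambda_0$ throughout. Hence bit lengths remain polynomial. There are at most $|\mathcal W|^2$ witnesses and $N|\mathcal W|^3$ trajectories of length $\tau_0$ per round, and a greedy action is computable in polynomial time. This gives the stated time. ∎

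Since $\eta$ enters the running time logarithmically, it plays the role of numerical precision. In particular, if $V^*$ lies in the span of the basis, it is recovered to any number of bits. Theorem 2 leaves an error of $HK\delta$ in that case.

For fixed $q,d,\Delta$, the time is quasi-polynomial in the input size and $H$, and polynomial when $p$ is constant. If $\beta$ is a positive constant, then $G=O(1)$, and the bound has the same order as Theorem 1 for exact ALP.

When an upper bound on $\varepsilon$ is known, we can also retain both conclusions of Theorem 2 and obtain a good policy.

**Corollary 1.** *Suppose that a positive number $\bar\varepsilon\ge\varepsilon$ is given, and run Figure 1 with $\eta=CGH\bar\varepsilon$.*

*(a) From $\overline{\mathbf w}$ and any PALP solution, we obtain a vector $\mathbf w$ such that, with probability at least $1-\zeta$, $V^{\mathbf w}\ge V^*$ and*
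$$\|V^*-V^{\mathbf w}\|_{1,\psi}\le\min\{2H\varepsilon+HK\delta,\ 2CGH\bar\varepsilon\}.$$

*(b) For any initial state $\mathbf x$, we obtain a greedy policy $\pi$ such that $V^\pi(\mathbf x)\ge V^*(\mathbf x)-CGH\bar\varepsilon$ with probability at least $1-2\zeta$.*

**Proof:** (a) By Theorem 3, $V^*\le V^{\overline{\mathbf w}}+\eta\le V^*+2\eta$. The PALP solution is also an upper bound on $V^*$. Of these two upper bounds, the one with the smaller ALP objective has the smaller error.

(b) Since $\eta\ge\Lambda^*$, the last round is regular with probability at least $1-\zeta$. Repeat its Step 3 at $\mathbf x$ and choose the policy with the largest estimate. By Proposition 1 and the first part of the proof of Proposition 2, the loss is at most $3\xi\le\eta$, except with further probability $\zeta$. ∎

## 6 Lower bounds

We now show that three features of Theorem 3 are unavoidable: it is not an inner approximation, it has the factor $H^2$, and it depends on the degree. The reductions (b) and (c) use value functions that depend on the Hamming distance to a hidden assignment. This idea comes from lower bounds for general linear features [8, 22]. Here the MDPs are explicit and factored.

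**Theorem 4.** *Let $\psi$ be uniform. Unless NP = RP, no randomized algorithm that runs in time polynomial in the input size and $H$ achieves any of the following with probability $2/3$.*

*(a) On all instances with $(q,d,\Delta)=(2,3,4)$, it returns $V^{\mathbf w}\ge V^*$, and $\|V^*-V^{\mathbf w}\|_{1,\psi}<1$ whenever $\varepsilon=0$.*

*(b) For some constants $c,\alpha>0$ and all instances with $(q,d,\Delta)=(2,3,4)$ in which $p=1/2$ is admissible, it returns $\mathbf w$ with*
$$\|V^*-V^{\mathbf w}\|_{1,\psi}\le n^cH^{2-\alpha}\varepsilon+1 .$$

*(c) On all instances with $q=2$, $d=4$, $\varepsilon=0$, and unrestricted $\Delta$, it returns $\mathbf w$ with $\|V^*-V^{\mathbf w}\|_{1,\psi}\le1$.*

*The same holds for quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.*

**Proof:** Deciding satisfiability of a 3-CNF formula with at most one satisfying assignment is NP-hard under randomized polynomial reductions [21]. Replace the occurrences of each variable by copies joined in a cycle of implications. This preserves the number of solutions, and each variable now occurs in at most three clauses. Let the formula have $n\ge5$ variables, and let $\phi(\mathbf x)$ be one minus the number of violated clauses. Then $\phi(\mathbf x^*)=1$ at the solution $\mathbf x^*$, if it exists, and $\phi\le0$ elsewhere.

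In each construction below, an unsatisfiable formula makes all rewards non-positive, while some action always has reward zero. In that case $V^*=0$ and $\varepsilon=0$.

(a) Take two actions with rewards $0$ and $\phi$. The next state is uniform, $\gamma=1/2$, and the basis is $\{1\}$. For an unsatisfiable formula, the returned constant is less than 1. For a satisfiable formula, it is at least $V^*(\mathbf x^*)\ge1$.

(b) For each variable, one action flips it and earns nothing. A further action keeps the state and earns $\phi(\mathbf x)$. The basis is $1,x_1,\dots,x_n$. Choose a polynomially bounded integer $H\ge8n$ with $H^\alpha\ge8n^{c+2}$.

Suppose that $\mathbf x^*$ exists, and let $D(\mathbf x)$ be the Hamming distance to it. A positive reward is available only at $\mathbf x^*$, so $V^*=H\gamma^D$. Since
$$0\le\gamma^D-(1-D/H)\le D^2/H^2$$
and $H-D$ lies in the span of the basis, we have $\varepsilon\le n^2/H$ and $V^*\ge H-n\ge7H/8$. Flipping $X_1$ is optimal whenever $x_1\ne x_1^*$, and it is always optimal if the formula is unsatisfiable. So $p=1/2$ is admissible.

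In both cases, the assumed error is at most $n^{c+2}H^{1-\alpha}+1\le H/4$. Hence $\mathbb E_\psi[V^{\mathbf w}]\ge5H/8$ for a satisfiable formula, and $\mathbb E_\psi[V^{\mathbf w}]\le H/4$ otherwise.

(c) Add a binary variable $X_0$, and set $\gamma=1-1/n$. For $1\le v\le n$ and $0\le j<n$, the action $(v,j)$ flips $X_v$, earns $-jx_0$, and sets $X_0'=1$ with probability $x_0j/((j+1)\gamma)$. A stopping action earns $n^2x_0\phi(\mathbf x)$ and sets $X_0'=0$. All other variables keep their values. The basis consists of $1$, $x_0$, $x_0x_v$, and $x_0x_vx_{v'}$.

Suppose that $\mathbf x^*$ exists, and let $z=n-D$. We claim that $x_0z^2$ solves the Bellman equation. This is clear when $x_0=0$. When $x_0=1$, the backed-up value of $(v,j)$ is at most
$$-j+\frac{j}{j+1}(z+1)^2=z^2-\frac{(z-j)^2}{j+1}\le z^2 .$$
For $z<n$, equality is attained by flipping an incorrect variable with $j=z$. The stopping action yields $n^2$ if $z=n$, and at most 0 otherwise. Thus $V^*=x_0z^2$, which lies in the span of the basis. Since $\mathbb E_\psi[V^*]\ge n^2/8>2$, the formula is satisfiable exactly when $\mathbb E_\psi[V^{\mathbf w}]>1$.

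All three reductions take polynomial time and have polynomial $H$, so they also prove the quasi-polynomial statement. ∎

Part (a) applies to PALP with any efficiently constructed and efficiently solvable partition. Its penalty therefore cannot be removed by a sharper analysis. Part (b) concerns instances on which Figure 1 runs in polynomial time, so the exponent 2 is exact for that class. It also separates efficient methods from exact ALP, whose exponent is 1.

## 7 Conclusions

For factored MDPs of bounded degree and any treewidth, the partitioning penalty can be replaced by a multiple of the best approximation error, with no restriction on how the actions differ. The reason is that the slack of a frequently optimal action has few significant coefficients, and these determine the value function. The resulting bound $O(\varepsilon/(1-\gamma)^2)$ holds in the max-norm and has the optimal exponent.

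Two limitations remain. First, the constants in the bound and in the exponent of the running time are large, and we do not claim that Figure 1 is practical as stated. Second, the time is quasi-polynomial when every action is nearly optimal in only a small fraction of states. We do not know whether polynomial time is possible in that case.
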